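\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Temporary Link Cutting Can Make Epidemic Processes Bistable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove that the adaptive susceptible-infected-susceptible (ASIS) model, in which edges of a fixed contact graph are cut around infected nodes and later reconnected, can be bistable even though it never creates a new contact. Let $\phi_*$ be the cutting rate above which the spectral condition of Ogura and Preciado guarantees extinction. For every $\eta\in(0,1/2)$, we construct homogeneous rates and arbitrarily large connected networks of a fixed, very large degree, made of weakly coupled cliques, on which the following holds with high probability for each cutting rate in $[\eta\phi_*,(1-\eta)\phi_*]$. Small perturbations of the healthy state die out in time $O(\log n)$, where $n$ is the number of nodes. Yet importing cases for a bounded time creates an endemic state, which then keeps a positive fraction of the nodes infected for time $e^{\Omega(n)}$. Furthermore, any outbreak that starts with all edges present dies out in time $O(\log n)$, whichever nodes are initially infected. On these networks, restoring all the cut edges once therefore eradicates the endemic disease. All results concern the exact Markov process.
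\end{abstract}

\maketitle

\section{Introduction}

A central question about epidemics in adaptive networks is whether adaptation only moves the epidemic threshold or also changes the nature of the transition. Gross, D'Lima, and Blasius~\cite{Gross} found, by pair approximation and simulation, that rewiring edges away from infected nodes can make the healthy state and an endemic state stable at the same time (see also~\cite{Shaw,Marceau}). In such a bistable regime, a policy that stops every small outbreak may still fail to remove an established disease. The usual explanation relies on the new edges: they make the healthy population denser, so that one infection helps the next.

This explanation is unavailable when contacts can only be suspended and resumed, as in the adaptive susceptible-infected-susceptible (ASIS) model~\cite{Guo,OP}. Here an infection can only take edges away from later infections. Accordingly, the mean-field analysis of temporary link deactivation by Tunc, Shkarayev, and Shaw~\cite{Tunc} found a single stable steady state. Ogura and Preciado~\cite{OP} derived a spectral extinction condition for the ASIS model on arbitrary graphs and used it to design cutting rates. They compared it with the threshold seen in simulations that start with all edges present. This comparison presumes that the model has one threshold, which governs both invasion and eradication.

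Rigorous results are scarce, because adaptation destroys the monotonicity and duality of the static SIS model. Survival and extinction regimes are known for the contact process with avoidance~\cite{CSW,HW} and for a contact process whose graph is resampled near the infection~\cite{FMO}. Heeszel and Wascher~\cite{HW} also construct a nontrivial stationary law, in a regime where a single seed can survive. Discontinuities of the final size have been proved for single outbreaks with rewiring~\cite{DY,BB}. We know of no proof of bistability for an SIS process in which edges are only cut and restored.

In this paper, we give such a proof for the homogeneous ASIS model of~\cite{OP}, with suitably chosen rates, over networks of weakly coupled cliques. The bistable range covers all but an arbitrarily small fraction of the cutting rates left open by the spectral condition. On these networks, that condition is thus nearly necessary for eradication, whereas an arbitrarily small fraction of the prescribed cutting rate already stops invasion. We also show that the endemic state is, with high probability, not reached from any initial condition with all edges present, including the fully infected one.

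The mechanism combines two known effects: the burnout of an epidemic after its first wave~\cite{vH,Parsons}, and the rescue of one community by infections from others~\cite{Aleta}. We work in the critical window of the SIS model~\cite{DL}, where each clique behaves like a diffusion. For one-dimensional diffusions with subadditive drift, Hutzenthaler~\cite{Hutz} showed that a population does best when every migrant finds an empty island. Our results show that this principle fails once each island remembers its past through its cut edges.

\section{ASIS Model over Weakly Coupled Cliques}

In this section, we recall the model and construct our networks. Consider an undirected contact graph with $n$ nodes. Node $i$ is infected ($x_i=1$) or healthy ($x_i=0$), and each edge $\{i,j\}$ is present ($a_{ij}=1$) or cut ($a_{ij}=0$). The transitions and their rates are
\begin{align*}
x_i:0\to1 &\quad\text{at rate } \beta\textstyle\sum_j a_{ij}x_j, &
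x_i:1\to0 &\quad\text{at rate } \delta,\\
a_{ij}:1\to0 &\quad\text{at rate } \phi(x_i+x_j), &
a_{ij}:0\to1 &\quad\text{at rate } \psi .
\end{align*}
We denote the generator by $\cA$, and call a state \emph{intact} if no edge is cut.

If $\rho$ is the spectral radius of the contact graph, the extinction condition of~\cite{OP} reads
\begin{equation}\label{eq:OP}
\phi>\phi_*:=\left(\frac{\beta\rho}{\delta}-1\right)(\delta+\psi).
\end{equation}
The differential inequalities behind it hold for every initial state. On a $\rho$-regular graph they sum to a $2\times2$ linear system that does not depend on $n$, so \eqref{eq:OP} gives extinction in time $O(\log n)$ from every state.

Fix $\eta\in(0,1/2)$. We first choose a large integer $A$, and then a much larger integer $D$ such that $D-1$ is a prime congruent to $1$ modulo $4$. Set
\begin{equation}\label{eq:rates}
\kappa=A^{-20},\quad \eps=\kappa/D,\quad m=\eps^{-2},\qquad
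\beta=\eps(1+A\eps),\quad \delta=1/\eps,\quad \psi=\log A .
\end{equation}
By~\cite{LPS}, there are connected vertex-transitive $D$-regular graphs $H$, with number of vertices $N\to\infty$ and girth tending to infinity, whose random-walk matrix $P$ has all eigenvalues other than $1$ bounded by $2/\sqrt D$ in modulus.

Our contact graph is the Cartesian product $K_m\square H$. That is, each vertex of $H$ becomes a clique of $m$ nodes, and each edge of $H$ becomes a perfect matching between two cliques. The graph has $n=mN$ nodes and degree $\rho=m-1+D$. Since $\phi_*\to A+\kappa$ as $D\to\infty$, every $\phi\in[\eta\phi_*,(1-\eta)\phi_*]$ satisfies
\begin{equation}\label{eq:range}
\eta A/2\le\phi\le(1-\eta/2)A .
\end{equation}

Throughout, $A$, then $D$, then $N$ are taken sufficiently large. Positive constants $c,C$ depend only on $\eta$. Constants $c',C'$ may also depend on $A$, and $c_*,C_*$ may also depend on $A$ and $D$. None depends on $N$ or on $\phi$ in the range \eqref{eq:range}.

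We also allow a temporary \emph{importation} of cases, under which each healthy node is infected at the additional rate $\kappa\eps$. We write $\iota=1$ when importation is on. Unless stated otherwise it is off, and $\iota=0$.

Consider one clique, with infected set $X$. Let $k_i$ be $\eps$ times the number of cut edges at node $i$ inside the clique, and define
\[
I=\eps|X|,\qquad Z=\frac1m\sum_i k_i .
\]
Let $h$ be $\eps$ times the total rate at which nodes of the clique are infected from outside it. Regarding $I$ as a function on $H$, we have
\begin{equation}\label{eq:h}
0\le h\le\hat h:=\beta D\,PI+\iota\kappa,\qquad \kappa\le\beta D\le2\kappa .
\end{equation}
A bar denotes the average over the $N$ cliques. The eigenvalue bound gives
\begin{equation}\label{eq:mix}
\bigl|\overline{f\,Pg}-\bar f\,\bar g\bigr|\le C'\eps^{1/2}\bigl(\overline{f^2}\;\overline{g^2}\bigr)^{1/2}.
\end{equation}

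\section{Bistability}

In this section, we show that the healthy state and an endemic state are both stable.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1/2)$, and let $A$, then $D$, then $N$ be sufficiently large. Consider the ASIS model on $K_m\square H$ with the rates \eqref{eq:rates} and any $\phi\in[\eta\phi_*,(1-\eta)\phi_*]$.

(a) From any state with at most $c_*n$ infected nodes and at most $c_*n$ cut edges, the infection dies out by time $C_*\log n$ with probability at least $1-C_*/n$.

(b) There is a set $\mathcal S$ of states from which, with probability at least $1-e^{-c_*n}$, at least $c_*n$ nodes are infected at all times up to $e^{c_*n}$. From any state, importation for a fixed time $C_*$ brings the process into $\mathcal S$ with probability at least $1-e^{-c_*n}$.
\end{theorem}

The rates and the degree stay fixed as $n\to\infty$, so the theorem describes two phases of one model in the thermodynamic limit.

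For small $\eps$, the pair $(I,Z)$ is governed by the operator
\begin{equation}\label{eq:L}
\cL_h=I\,\partial_I^2+\bigl[(A-\phi-I-Z)I+h\bigr]\partial_I+(FI-\psi Z)\,\partial_Z,\qquad F=2\phi .
\end{equation}
We write $\cL=\cL_0$. Its drift vanishes at $(I,Z)=(J,Z^*)$, where
\[
J=\frac{\psi(A-\phi)}{F+\psi},\qquad Z^*=\frac{FJ}{\psi}.
\]
By \eqref{eq:range}, $F$ and $Z^*$ are of order $A$, and $J$ is of order $\psi=\log A$.

The following picture guides the proof. An outbreak in an intact clique cuts so many edges that $Z$ overshoots $Z^*$, and the infection burns out before they return. Because $\kappa$ is small, such an outbreak rarely ignites another clique. However, a second introduction, arriving just as $Z$ relaxes through $Z^*$, can settle near $(J,Z^*)$. It then persists for a time $e^{cJ^2}$, which exceeds every fixed power of $1/\kappa$. Second introductions are negligible when few cliques are infected, but they sustain the epidemic when many are.

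Two propositions make this precise. Call a $C^3$ function on $[0,\infty)^2$ \emph{admissible} if it and its derivatives of order at most three are bounded by $C'(1+I+Z)^2$. For each clique, define the corrected prevalence
\[
W=I-\eps^3\,\#\{\text{cut edges inside the clique with an infected endpoint}\}\in[0,I].
\]
When an admissible function $f$, or $\cL_hf$, is applied to a clique, it is evaluated at $(W,Z)$. Let $q=100$. The first proposition, proved in Appendix~\ref{app:red}, controls the exact process in every state.

\begin{proposition}\label{prop:red}
There is a function $M\ge Z$ of the state of a clique, vanishing when the clique has no infected node and no cut internal edge, such that $\Xi=I+I^q+M$ has the following properties.

(i) For admissible $f$,
\begin{equation}\label{eq:approx}
|\cA f-\cL_hf|\le C'\eps^{1/2}(\Xi+h),\qquad I-W\le C'\eps^{1/2}\Xi .
\end{equation}
If $f$ has compact support, then $\Xi$ can be replaced by $1+M$ in the first bound.

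(ii) We have
\begin{equation}\label{eq:mom}
\cA\bar I\le(A+1-\bar I)\bar I+\iota,\qquad
\cA\bar\Xi\le C'(\bar I+\iota)-\bar\Xi,\qquad
\cA\bar\Xi\le C'-\bar\Xi/2 .
\end{equation}

(iii) There is a nonnegative local average $\Upsilon$ with
$\cA\Upsilon\le-\Upsilon-\overline{\hat h-h}+C'\eps^{1/2}\bar\Xi$.

(iv) If the initial state is intact and $\iota=0$, then for $t\le1$ we have
$E\,\overline{I^q}(t)\le C'(t+\eps)^{-q}$ and $E\bar M(t)\le C'\log^q(1/\eps)$.
\end{proposition}

Here a \emph{local average} is an average over cliques of a function, bounded by $C_*$, of the nodes and edges in and adjacent to a clique. The second proposition, proved in Appendix~\ref{app:lyap}, supplies Lyapunov functions for \eqref{eq:L}. Put
\[
\Lambda=\exp(A^{3/5}),\qquad e_0=\exp(-A^{2/3}/2).
\]
Note that $\Lambda e_0$ is smaller than any fixed power of $1/A$.

\begin{proposition}\label{prop:lyap}
There are $t_0\in[c/\psi,1]$ and nonnegative admissible functions $b$, $B_t$ $(0\le t\le t_0)$, $V$, $U$, $\Phi$ with the following properties.

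(i) We have $b\le B_t\le1$. The $B_t$ depend smoothly on $t$ and are supported in one compact subset of $\{Z^*/2\le Z\le2Z^*\}$. For $h\ge0$, $(\partial_t+\cL_h)B_t\le e_0$.

(ii) We have $V\le A^2\Lambda I$. For $h\ge0$, $\cL_hV\le-I+h(A^{12}+A^2\Lambda b)$.

(iii) We have $I\le U\le A^4I$. For $h\ge0$, $\cL_hU\le-cAU+A^6\min(b,V/\Lambda)+A^4h$.

(iv) We have $\Phi\ge1-JI/2$ and $|\partial_I\Phi|\le C'$. There is $\gamma=\gamma(A)\in(0,1/4)$ such that $\cL_h\Phi\le-\gamma(\Phi-1/10)$ for $A^{-21}\le h\le1$.
\end{proposition}

We also need two standard concentration estimates (see Appendix~\ref{app:conc}).

\begin{lemma}\label{lem:conc}
Let $\mathcal U$ be a local average, and start the process from any state.

(i) Fix $\lambda\in(0,1]$, $\xi>0$, and $u_0\in\mathbb R$, independent of $N$. With probability at least $1-e^{-c_*n}$,
\[
\mathcal U(t)\le u_0+e^{-\lambda t}(\mathcal U(0)-u_0)+\xi
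\]
for every $t\le e^{c_*n}$ such that $\cA\,\mathcal U\le-\lambda(\mathcal U-u_0)$ along the path during $[0,t)$. Here $c_*$ may depend on $\lambda$ and $\xi$.

(ii) The variance of $\mathcal U(t)$ is $O(1/n)$, uniformly over bounded time intervals and initial states.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $b\le1$ and $b$ vanishes for $Z<1$, we have $b^2\le b\le Z\le\Xi$. Also $I^2\le\Xi$. Combining Proposition~\ref{prop:lyap}(ii) with \eqref{eq:h}, \eqref{eq:mix}, and \eqref{eq:approx}, and using $2\kappa A^{12}\le1/2$, we obtain
\begin{equation}\label{eq:V}
\cA\bar V\le-\tfrac12\bar I+2\kappa A^2\Lambda\,\bar b\,\bar I+C'\eps^{1/2}\bar\Xi .
\end{equation}
Let $C_0$ be the constant in the second inequality of \eqref{eq:mom}, and set $\mathcal V=\bar V+\bar\Xi/(4C_0)$. Then $c'\bar\Xi\le\mathcal V\le C'\bar\Xi$, and for small $\eps$,
\[
\cA\mathcal V\le-\bigl(\tfrac14-C'\bar\Xi\bigr)\bar I-\bar\Xi/(8C_0).
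\]
Hence there are $v_0,\lambda\in(0,1]$, independent of $D$ and $N$, such that $\cA\mathcal V\le-\lambda\mathcal V$ whenever $\mathcal V\le v_0$.

Suppose that $\mathcal V(0)\le v_0/2$, and let $\sigma$ be the first time that $\mathcal V>v_0$. By Lemma~\ref{lem:conc}(i), $\sigma>e^{c_*n}$ with probability at least $1-e^{-c_*n}$. The process $e^{\lambda t}\mathcal V(t)$, stopped at $\sigma$, is a supermartingale, and $\mathcal V\ge c_*/n$ while some node is infected. So the probability that $t<\sigma$ and the infection is alive at time $t$ is at most $C_*ne^{-\lambda t}$. We have thus found $\xi_0>0$, independent of $D$ and $N$, such that
\begin{equation}\label{eq:basin}
\bar\Xi(0)\le\xi_0\quad\Longrightarrow\quad
\Pr(\text{extinction by time }C_*\log n)\ge1-C_*/n .
\end{equation}
Finally, $\bar\Xi$ is at most $C_*/n$ times the total number of infected nodes and cut edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
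Let $C_1=\sup|\partial_I\Phi|$, and define
\[
\mathcal P=\bar\Phi+\eps^{1/4}\bar\Xi+C_1\Upsilon,\qquad h^\circ=\beta D\bar I+\iota\kappa .
\]
The operator $\cL_h$ is affine in $h$. We apply \eqref{eq:approx}, replace $h$ by $\hat h$, and then use \eqref{eq:mix} to replace $\hat h$ by its average $h^\circ$. This gives
\[
\cA\bar\Phi\le\overline{\cL_{h^\circ}\Phi}+C_1\overline{\hat h-h}+C'\eps^{1/2}(1+\bar\Xi).
\]
The middle term is cancelled by the drift of $C_1\Upsilon$. Propositions~\ref{prop:red}(ii),(iii) and~\ref{prop:lyap}(iv) therefore show, for small $\eps$, that
\begin{equation}\label{eq:P}
\cA\mathcal P\le-\gamma(\mathcal P-1/5)\qquad\text{whenever }A^{-21}\le h^\circ\le1 .
\end{equation}
Moreover, \eqref{eq:mom} gives $\cA\bar I\le-(\bar I-A^2)$ in every state.

Define $\mathcal S=\{\mathcal P\le1/3,\ \bar I\le2A^2\}$ and $\mathcal S'=\{\mathcal P\le1/2,\ \bar I\le3A^2\}$. On $\mathcal S'$ we have $1/2\ge\bar\Phi\ge1-J\bar I/2$, so $\bar I\ge1/J$. Thus at least $\eps n/J$ nodes are infected, and the condition in \eqref{eq:P} holds. Lemma~\ref{lem:conc}(i), applied to $\bar I$ and $\mathcal P$, shows that the process started in $\mathcal S$ stays in $\mathcal S'$ until time $e^{c_*n}$, with probability at least $1-e^{-c_*n}$.

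Now let $\iota=1$, and start anywhere. By the same lemma, $\bar I$ falls below $2A^2$ within a time $C_*$ and stays there. From then on $\kappa\le h^\circ\le1$, so \eqref{eq:P} gives $\mathcal P\le1/3$ after a further time $C_*$. Both steps fail with exponentially small probability.
\end{proof}

For the static SIS model, self-duality implies that a nontrivial stationary law exists only if a finite seed can survive~\cite{Liggett}. The ASIS model violates this principle. Let $\mathbb T_D$ be the infinite $D$-regular tree.

\begin{corollary}
With the rates of Theorem~\ref{thm:main}, the ASIS model on $K_m\square\mathbb T_D$ dies out almost surely from every state with finitely many infected nodes and cut edges. It also has a stationary law under which a given node is infected with positive probability.
\end{corollary}

\begin{proof}
For the first claim, repeat the proof of Theorem~\ref{thm:main}(a) with sums over cliques in place of averages. The proof of the second inequality in \eqref{eq:mom} applies unchanged. On the tree, $P$ has norm at most $2/\sqrt D$ on $\ell^2$, so the term $\bar b\,\bar I$ is absent from \eqref{eq:V}. Hence $\cA\mathcal V\le-\lambda\mathcal V$ in every finite state, and the survival probability decays exponentially.

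For the second claim, start the finite system in $\mathcal S$, and view it from a uniformly chosen node at a uniformly chosen time in $[0,n]$. Since the girth of $H$ diverges, these laws converge along a subsequence to a law on the infinite graph, under which the root is infected with probability at least $c_*$. By Dynkin's formula, this law integrates $\cA f$ to zero for every local function $f$. It is therefore stationary~\cite[Chap.~I]{Liggett}.
\end{proof}

\section{Epidemic Eradication by Reconnection}

In this section, we show that every intact state leads to rapid extinction, however many nodes are infected.

\begin{theorem}\label{thm:intact}
In the setting of Theorem~\ref{thm:main}, start from an intact state with an arbitrary set of infected nodes. Then the infection dies out by time $C_*\log n$ with probability at least $1-C_*/n$.
\end{theorem}

By the Markov property, the endemic state of Theorem~\ref{thm:main}(b) is thus eradicated, with high probability, by reconnecting all cut edges at one instant and leaving every rate unchanged. The theorem also covers both initial conditions used in the simulations of~\cite{OP}, in which $10\%$ and $100\%$ of the nodes are infected. Agreement between two such runs does not rule out a second metastable state.

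The range of cutting rates is essentially the largest possible. For $\phi>\phi_*$, condition \eqref{eq:OP} excludes an endemic state. For $\phi=0$, the fully infected intact state dominates every other state, so the conclusions of Theorems~\ref{thm:main}(b) and~\ref{thm:intact} cannot both hold.

\begin{proof}[Proof of Theorem~\ref{thm:intact}]
We show that the process reaches $\bar\Xi\le\xi_0$ in bounded time. Write $\av f(t)=E\bar f(t)$ and $T=\log(1/\eps)$. The symbol $o(1)$ denotes a quantity that vanishes as first $N\to\infty$ and then $\eps\to0$, uniformly in $\phi$ and in the initial state. By Proposition~\ref{prop:red}(ii),(iv),
\begin{equation}\label{eq:Xi}
\av\Xi(t)\le C'+C'e^{-t/2}T^q\qquad(t\ge t_0/2).
\end{equation}
Below, $e(t)$ denotes nonnegative error terms of size $C'\eps^{1/2}\av\Xi+O(1/n)$. By \eqref{eq:Xi}, their integral over $[t_0/2,2T]$ is $o(1)$.

Set $x=\av U$ and $y=\av V/\Lambda$. Then $\av I\le x+e$ and $y\le A^2x$. Proposition~\ref{prop:lyap}(iii) and \eqref{eq:V} give
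\begin{align}
\dot x&\le-cAx+A^6\min(\av b,y)+e,\label{eq:x}\\
\dot y&\le-\av I/(2\Lambda)+2\kappa A^2\av b\,x+e.\label{eq:y}
\end{align}
In \eqref{eq:y} we used Lemma~\ref{lem:conc}(ii) to factorize $E[\bar b\,\bar I]$.

\emph{The first wave burns out.} Initially $Z=0$ in every clique, so $\av{B_0}(0)=0$. Apply Proposition~\ref{prop:lyap}(i) and the compactly supported form of \eqref{eq:approx}. By Proposition~\ref{prop:red}(iv), the accumulated error is
\[
C'\eps^{1/2}\int_0^{t_0}\bigl(1+\av M+\av h\bigr)\,dt=o(1).
\]
Hence $\av b\le\av{B_t}\le e_0+o(1)$ on $[0,t_0]$. The first inequality in \eqref{eq:mom} and Jensen's inequality give $\av I\le A+1+1/t$, so $x(t_0/2)\le A^6$. Integrating \eqref{eq:x} over $[t_0/2,t_0]$ yields
\begin{equation}\label{eq:x0}
x(t_0)\le A^6e^{-cA/\psi}+A^6e_0+o(1)\le A^7e_0 .
\end{equation}

\emph{The survivors stay rare while the edges return.} Let $\tilde Z$ be a smooth function of $Z$, with derivative in $[0,1]$, that equals $Z$ on $[0,2Z^*]$ and is constant on $[3Z^*,\infty)$. The support property of $b$ gives
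\[
\cL_h\tilde Z\le FI-\tfrac12\psi Z^*b .
\]
Let $t_1\le2T$ be maximal with $\int_{t_0}^{t_1}\av I\,dt\le1$. Since $0\le\tilde Z\le3Z^*$,
\[
\int_{t_0}^{t_1}\av b\,dt\le\frac{2\,(3Z^*+F+o(1))}{\psi Z^*}\le1 .
\]
Let $x^*$ and $y^*$ be the maxima of $x$ and $y$ on $[t_0,t_1]$. For $t$ in this interval, \eqref{eq:x} and \eqref{eq:y} give
\begin{align*}
x^*&\le x(t_0)+A^6y^*+o(1),\\
y(t)+\frac1{2\Lambda}\int_{t_0}^t\av I\,ds&\le A^2x(t_0)+2\kappa A^2x^*+o(1).
\end{align*}
As $\kappa=A^{-20}$, it follows that $x^*\le A^9x(t_0)+o(1)$. By \eqref{eq:x0}, we then have
\[
\int_{t_0}^{t_1}\av I\,dt\le4A^9\Lambda e_0+o(1)<1 .
\]
Hence $t_1=2T$.

\emph{The process approaches the healthy state.} Integrating the second inequality in \eqref{eq:mom} and using \eqref{eq:Xi}, we get
\[
\int_T^{2T}\av\Xi\,dt\le\av\Xi(T)+C'\int_T^{2T}\av I\,dt\le C' .
\]
So, for small $\eps$, there is a deterministic time $t\le2T$ with $\av\Xi(t)\le C'/T\le\xi_0/2$. By Lemma~\ref{lem:conc}(ii) and Chebyshev's inequality, $\bar\Xi(t)\le\xi_0$ with probability at least $1-C_*/n$. Now \eqref{eq:basin} completes the proof.
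\end{proof}

\section{Conclusion}

We have shown that cutting and restoring the edges of a fixed contact graph is enough to make the exact SIS process bistable. On the networks constructed here, the cutting rate needed for eradication exceeds, by an arbitrarily large factor, a rate that stops every outbreak starting from the intact network. The spectral condition of Ogura and Preciado gives the former rate up to a factor $1-\eta$.

The construction uses very large cliques, and edge dynamics that are slow compared with recovery. The endemic prevalence is small, although independent of $n$. We have not optimized the constants, and we make no claim about typical networks. It remains open to determine which contact graphs admit bistability.

\appendix

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

Let $r_i$ be the rate at which node $i$ would be infected if it were healthy. Then $r_i\le2(1+I)$, where $I$ refers to the clique of $i$. The average of $r_i$ over all nodes is at most $2\bar I+\iota$.

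\subsection{Moment bounds}

The variable $I$ decreases by $\eps$ at rate $I\eps^{-2}$, and increases by $\eps$ at rate at most $I\eps^{-2}(1+A\eps)(1-\eps I)+h/\eps$. Thus $\cA I\le(A-I)I+h$, which gives the first inequality in \eqref{eq:mom}. Taylor's formula also gives
\[
\cA I^q\le-qI^{q+1}+C'(1+I^{q-1})(I+h).
\]
Since $\overline{I^{q-1}PI}\le\overline{I^q}$ by H\"older's inequality,
\begin{equation}\label{eq:Iq}
\cA\,\overline{I^q}\le C'(\bar I+\iota)-2\,\overline{I^{q+1}} .
\end{equation}

The variable $k_i$ increases by $\eps$ at rate at most $\phi(x_i\eps^{-2}+I\eps^{-1})$, and decreases by $\eps$ at rate $\psi k_i/\eps$. Put $k_0=8qA$ and $\ell_i=k_0+k_i$. Using $\phi\le A$ and $I\le1/\eps$, we find
\begin{align*}
\cA\ell_i^q&\le2qA(x_i/\eps+I)\ell_i^{q-1}-\tfrac12q\psi k_i\ell_i^{q-1},\\
\cA(x_i\ell_i^{q-1})&\le(r_i-x_i/\eps)\ell_i^{q-1}+4qA(x_i/\eps)\ell_i^{q-2}
\le\bigl(r_i-x_i/(2\eps)\bigr)\ell_i^{q-1}.
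\end{align*}
Define
\[
\Psi_i=\ell_i^q-k_0^q+k_0x_i\ell_i^{q-1}\ \ge\ k_i+k_i^q,\qquad M=\frac1m\sum_i\Psi_i .
\]
Since $\ell_i^q-k_0^q\le qk_i\ell_i^{q-1}$ and $\psi\ge4$,
\begin{equation}\label{eq:Psi}
\cA\Psi_i\le C'(I+r_i)\ell_i^{q-1}-2\Psi_i .
\end{equation}
By Young's inequality and the bound $r_i^q\le C'(r_i+I^q)$, the right side is at most $C'(I+I^q+r_i)-\Psi_i$. Averaging and adding \eqref{eq:Iq} and the bound on $\cA I$ gives the second inequality in \eqref{eq:mom}. The third follows because $C'I-I^q/2$ is bounded above. This proves (ii).

For (iv), the function $\mu(t)=E\,\overline{I^q}$ satisfies $\dot\mu\le C'-\mu^{1+1/q}$ by \eqref{eq:Iq}, and $\mu(0)\le\eps^{-q}$. Comparison gives $\mu\le C'(t+\eps)^{-q}$ for $t\le1$. By \eqref{eq:Psi}, $\cA\Psi_i\le C'(1+I)(1+\Psi_i)^{1-1/q}$. H\"older's inequality then yields
\[
\frac{d}{dt}(1+E\bar M)^{1/q}\le\frac{C'}{t+\eps}.
\]
Since $M\le C'$ in an intact state, (iv) follows.

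\subsection{Approximation of the generator}

Let $k_{\max}=\max_ik_i$ and $\Theta=1+I+k_{\max}$. Suppose first that $\Theta\le\eps^{-1/10}$. Implied constants in this subsection are of type $C'$.

Let $E_1$ and $E_2$ count the cut internal edges with one and two infected endpoints. Then $E_1+E_2\le Ik_{\max}\eps^{-2}$, so $I-W\le\eps Ik_{\max}$. For a healthy node $j$, let $n_j$ be the number of its cut edges to $X$, so that $\sum_{j\notin X}n_j=E_1$. Node $j$ is infected from inside the clique at rate $(1+A\eps)(I-\eps n_j)$, and its infection changes $W$ by $\eps-\eps^2k_j+\eps^3n_j$. The contributions to $\cA W$ are therefore
\begin{align*}
\text{internal infections:}&\quad I/\eps+(A-I-Z)I-\eps^2E_1+O(\eps\Theta^2I),\\
\text{recoveries:}&\quad -I/\eps+\eps^2E_1,\\
\text{external infections:}&\quad h+O(\eps\Theta h),\\
\text{cuts and reconnections:}&\quad -\phi I+O(\eps\Theta I).
\end{align*}
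The terms $\eps^2E_1$ cancel, which is the purpose of the correction in $W$. Next, $Z$ equals $2\eps^3$ times the number of cut internal edges, so
\[
\cA Z=2\eps^3\phi\sum_{i\in X}(m-1-k_i/\eps)-\psi Z=FI-\psi Z+O(\eps\Theta I).
\]
Node transitions leave $Z$ fixed and change $W$ by $\pm\eps(1+O(\eps\Theta))$. Their total rate is $2I\eps^{-2}(1+O(\eps\Theta))+h/\eps$. Edge transitions change $(W,Z)$ by $O(\eps^3)$, at total rate $O((I+Z)\eps^{-3})$. Taylor's formula now gives
\[
|\cA f-\cL_hf|\le C'\eps\,\Theta^4(I+Z+h)\le C'\eps^{1/2}(I+Z+h).
\]

If instead $\Theta>\eps^{-1/10}$, then $\Xi\ge I^q+\eps^2k_{\max}^q\ge c'\eps^{-8}$. In every state, $I,Z,h\le2/\eps$, and the total rate of transitions in a clique is $O(\eps^{-4})$. So $|\cA f|$, $|\cL_hf|$, and $I-W$ are all $O(\eps^{-6})$. This proves \eqref{eq:approx}.

Now let $f$ have compact support. If $k_{\max}>\eps^{-1/10}/3$, the last argument applies with $M$ in place of $\Xi$. Otherwise $W\ge I/2$, so $\cA f$ and $\cL_hf$ both vanish unless $I+Z\le C'$, in which case the Taylor estimate applies. This proves (i).

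\subsection{Edges between cliques}

In the following sums, $(i,j)$ runs over ordered pairs of adjacent nodes in different cliques. There are at most $\eps^{-3}$ such pairs with $i$ in a given clique. Define
\[
\Delta=\frac{\eps^2}N\sum x_i(x_j+1-a_{ij}),\qquad \Gamma=\frac{\eps^2}N\sum(1-a_{ij}).
\]
An edge from an infected node fails to contribute to $h$ only if it is cut or its other endpoint is infected. Hence $\overline{\hat h-h}\le2\Delta+\eps\bar I$, where the last term accounts for importation. We also have $\cA\Gamma\le C'\bar I-\psi\Gamma$ and
\[
\cA\Delta\le-\frac\Delta\eps+\frac{\eps^2}N\sum\bigl[2r_ix_j+2\phi x_i+r_i(1-a_{ij})\bigr].
\]
The first two summands contribute at most $C'(\bar I+\overline{I^2})$. For the third, use
\[
r_i(1-a_{ij})\le4\eps^{-1/2}(1-a_{ij})+2\eps I^3 .
\]
This gives $\cA\Delta\le-\Delta/\eps+4\eps^{-1/2}\Gamma+C'\bar\Xi$. Therefore $\Upsilon=4\eps\Delta+16\eps^{1/2}\Gamma$ satisfies (iii).

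\section{Proof of Proposition~\ref{prop:lyap}}\label{app:lyap}

In the coordinate $z=Z^*-Z\le Z^*$,
\[
\cL=I\partial_I^2+(z+J-I)I\,\partial_I+v\,\partial_z,\qquad v=\psi Z-FI=F(J-I)-\psi z .
\]
Note that $v\le F(3J-I)$ when $Z\le3Z^*$, and that
\[
\cL_h(fg)=f\cL_hg+g\cL_hf+2I\,\partial_If\,\partial_Ig .
\]
We use the scales
\[
u=\tfrac18\min(F,Z^*),\qquad s=\frac{u^2}{4F},\qquad R=J\sqrt F,\qquad I_1=4J\psi .
\]
Thus $u$ and $s$ are of order $A$, we have $6J<I_1\ll R\ll s$, and $e^{-I_1/J}=A^{-4}$. The formulas below make it evident that the functions constructed are admissible, uniformly in $\phi$.

\subsection{The barrier}

We need a smooth nondecreasing function $\zeta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with
\begin{equation}\label{eq:zeta}
\zeta''\le A^{2/3}\zeta'+e_0,\qquad \zeta'\le A^{2/3}\zeta+e_0 .
\end{equation}
Take $\zeta'(y)$ proportional to $\exp(A^{2/3}y)$ times a fixed smooth bump that rises on $[0,\frac18]$, equals $1$ on $[\frac18,\frac78]$, and falls on $[\frac78,1]$. The normalizing factor is at most $8\exp(-\frac34A^{2/3})$, which gives the first inequality. The second follows by integration.

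Let $S=I+(z-u)^2/(4F)$. Then
\[
\cL_hS=I\Bigl(\frac{z+u}2+J-I\Bigr)+\frac{z-u}{2F}\,\psi Z+h .
\]
Suppose that $3s\le S\le4s$ and $z\ge-u/2$. Then $I\le u/8$, so the first term is at least $uI/8$. The second term is negative only if $z<u$. In that case $I\ge3s/4$, and the term is at least $-CJI$. Hence $\cL_hS\ge uI/10$. By \eqref{eq:zeta}, the function $\varphi=\zeta(4-S/s)$ satisfies
\begin{equation}\label{eq:phi}
\cL_h\varphi=-\frac{\zeta'}s\,\cL_hS+\frac{\zeta''}{s^2}\,I\le e_0\qquad\text{for }z\ge-u/2 .
\end{equation}
Define
\[
t_0=\frac u{12FJ},\qquad B_t=\varphi\cdot\zeta\Bigl(4+\frac{8z}u-\frac{2t}{t_0}\Bigr),\qquad b=B_{t_0}.
\]
On the support of $B_t$ we have $I\le4s$ and $-u/2\le z\le3u$. There $8v/u\le2/t_0$, so $\partial_t+\cL_h$ applied to the second factor is nonpositive. Together with \eqref{eq:phi}, this proves (i). We record that $\partial_Ib\le0$, and that $b=1$ on
\[
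\mathcal M=\{S\le3s,\ z\ge-u/8\}.
\]

\subsection{The function $V$}

Let $\chi=1-e^{-I/J}$, and let $\tilde Z$ be the truncation of $Z$ defined in the proof of Theorem~\ref{thm:intact}. With $\mu=12Z^*/F$, set
\[
\Pi=2I-\mu\chi\,(Z^*+\tilde Z),\qquad \mathcal D=\{z\le R,\ I\le I_1\}.
\]
Then $\cL\Pi=T_1+T_2+T_3$, where
\[
T_1=2(z+J-I)I,\qquad
T_2=-\mu(Z^*+\tilde Z)\frac IJe^{-I/J}\Bigl(z+J-\frac1J-I\Bigr),\qquad
T_3=\mu\chi\tilde Z'v .
\]
We claim that
\begin{equation}\label{eq:Pi}
\cL\Pi\le CA(A+|z|)I\ \text{ on }\mathcal D,\qquad \cL\Pi\le-3I\ \text{ off }\mathcal D .
\end{equation}
Since $\chi\le I/J$, we always have $T_3\le CAI$, and the first bound follows. For the second, consider a point outside $\mathcal D$.

If $I\le6J$, then $z>R$. Hence $T_2\le-cARI/J$, which dominates $T_1+T_3\le CAI$.

If $I>6J$, then $T_1\le2zI$ and $T_3\le0$. Moreover $T_2\le A^{-2}(1+|z|)I$: either $I\le I_1<z$ and $T_2\le0$, or $I>I_1$ and the exponential factor gives the bound. For $z\ge-Z^*$ we have $T_3\le-\mu FI/4=-3Z^*I$, so $T_1+T_3\le-Z^*I$. For $z<-Z^*$ we have $T_1\le-2|z|I$. This proves \eqref{eq:Pi}.

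Next, define
\[
Q=1-e^{-\alpha(z)I}\ \ge\ \chi,\qquad \alpha(z)=\frac1J+2R\log(1+e^{z/R}).
\]
We have $0\le\alpha'\le\alpha/R$, $\alpha-z\ge\max(R,|z|)$, and $v\le FJ+\psi|z|$. Hence
\begin{equation}\label{eq:Q}
\cL Q=Ie^{-\alpha I}\bigl[\alpha(z+J-I-\alpha)+\alpha'v\bigr]
\le-\tfrac12\max(R,|z|)\,\alpha Ie^{-\alpha I}.
\end{equation}
Also, $\alpha\le CA$ everywhere, $\alpha\le3R$ for $z\le R$, and $\alpha\le2/J$ for $z\le-u/8$.

Consider the product $Qb$. The cross term $2I\partial_IQ\,\partial_Ib$ is nonpositive. By \eqref{eq:phi}, $\cL b\le e_0$, except possibly where $-u/4\le z\le-u/8$ and $I\le3J$. There, \eqref{eq:zeta} gives $\cL b\le CJ(A^{2/3}b+e_0)$, while \eqref{eq:Q} gives $\cL Q\le-cAQ$. So, everywhere,
\begin{equation}\label{eq:Qb}
\cL(Qb)\le\tfrac12b\,\cL Q+A^2e_0I .
\end{equation}
Set
\[
V=\Lambda Qb+A^{10}Q+\Pi .
\]
Since $\Pi\ge-CA\chi$, we have $V\ge\Lambda Qb\ge0$. Also $V=0$ at $I=0$, and $\partial_IV\le A^{12}+CA\Lambda b$. It remains to check that $\cL V\le-I$.

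The last term of \eqref{eq:Qb} contributes at most $I$ to $\cL V$, so the bound holds off $\mathcal D$ by \eqref{eq:Pi}. On $\mathcal D\cap\{z\le-u/8\}$, \eqref{eq:Q} gives $A^{10}\cL Q\le-A^2|z|I/(2J)$. The rest of $\mathcal D$ lies in $\mathcal M$, and there $\frac12\Lambda b\,\cL Q\le-\Lambda e^{-3RI_1}I\le-\Lambda^{1/2}I$. In both cases this dominates the first bound in \eqref{eq:Pi}, which proves (ii).

\subsection{The function $U$}

Let $y=3Z^*I$. For a small constant $\nu\le1/4$ and a large integer $p\ge4$, both depending only on $\eta$, define
\[
g=(1-e^{-y})(1+y)^{-\nu},\qquad w=\bigl(2\max(z,0)/s\bigr)^p,\qquad U=I+(I+A^2g)\,w .
\]
Then $w\le C$, $I\le U\le A^4I$, and $\partial_IU\le A^4$. Put $\vartheta=(z+J-I)/(3Z^*)\le1/2$. The cross term between the two factors of $g$ is nonpositive, so
\begin{equation}\label{eq:g}
\cL g\le3Z^*g\left[-\frac y{2(e^y-1)}+\frac{\nu y}{1+y}\Bigl(\frac2{1+y}-\vartheta\Bigr)\right].
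\end{equation}
We show that $\cL U\le-cAU$ off $\mathcal M$. By the definition of $S$, there are three cases.

\emph{Case $z<-u/8$.} Here $U=I$ and $\cL I\le-cAI$.

\emph{Case $I\le s$ and $z>2u$.} Here $\vartheta\ge\vartheta_0$ for a constant $\vartheta_0>0$ depending only on $\eta$. For $y\ge4/\vartheta_0$, the bracket in \eqref{eq:g} is at most $-\nu\vartheta_0/4$. For smaller $y$, it is at most $-c+2\nu$, with $c$ independent of $\nu$. Choosing $\nu$ small gives $\cL g\le-cAg$. Furthermore, $w\ge1$, $\cL w\le CJw$, $\cL I\le CAI$, and $I\le CA^{3/2}g$. So the term $A^2gw$ dominates both $U$ and its drift.

\emph{Case $I>s$.} Let $U_2=U-I$, which vanishes for $z\le0$. For $z>0$ we have $\cL w\le-pFIw/(2Z^*)$, $\cL g\le CIg$, and $\cL I\le CI^2$. Hence $\cL U_2\le-(cp-C)IU_2$, with constants independent of $p$. If $z\le s/2$, then $\cL I\le-I^2/4$. If $z>s/2$, then $I\le U_2$, so $\cL I\le CIU_2$. Choosing $p$ large gives $\cL U\le-cIU\le-cAU$.

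On $\mathcal M$ we have $I+|z|\le CA$, so $g\le CAI$, $|\cL g|\le CA^2I$, and $|\cL w|\le CA$. Hence $\cL U+AU\le CA^4I\le CA^5Q\le A^6Qb$ there. Since $Qb\le\min(b,V/\Lambda)$, this proves (iii).

\subsection{The function $\Phi$}

Let $A^{-21}\le h\le1$. We first construct a function $G$ that decreases until the clique visits the box
\[
\mathcal B=\{-2R\le z\le R,\ I\le I_1\}.
\]
We have $\partial_I\Pi\le2$ everywhere, and $\partial_I\Pi\le-1$ for $I\le1$. So \eqref{eq:Pi} gives $\cL_h\Pi\le-(I+h)/2$ off $\mathcal D$. The function $G_0=I+z^2/(2F)$ satisfies
\[
\cL_hG_0=Jz+(J-I)I+h-\psi z^2/F\le-(1+G_0)\qquad\text{for }z\le-R .
\]
Let $\zeta_0(z)$ increase smoothly from $0$ on $z\le-2R$ to $1$ on $z\ge-R$, with $\zeta_0'\le2/R$, and set
\[
G=\zeta_0\,(A^2+\Pi)+(1-\zeta_0)\,G_0\ \ge\ 0 .
\]
Differentiating $\zeta_0$ produces the term $\zeta_0'v\,(A^2+\Pi-G_0)$. Off $\mathcal B$ this term is nonpositive, because $v<0$ and $A^2+\Pi>G_0$ wherever $\zeta_0'\ne0$. On $\mathcal B$ it is at most $CA^{5/2}$. Since $1+G\le2(A^2+I)$ for $z\ge-2R$, we conclude that
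\begin{equation}\label{eq:G}
\cL_hG\le-A^{-24}(1+G)+A^3\,\mathbf 1_{\mathcal B},\qquad |\partial_IG|\le CA .
\end{equation}

The second ingredient is the exponential of a Volterra-type function, of the kind used for SIRS models in~\cite{KW,Friedrich}. Define
\[
\Omega=\exp\Bigl(-\frac IJ-\frac{z^2}{2FJ}\Bigr),\qquad Y=I\Omega,\qquad d=1-\frac IJ .
\]
Direct differentiation gives $I\partial_IY=Yd$, $I(\partial_IY)^2\le Yd^2$, and
\[
\cL_hY=Y\Bigl[Jd^2+\frac{\psi z^2}{FJ}+\frac I{J^2}-\frac{2+h}J\Bigr]+h\Omega .
\]
Let $\tau=\exp(-\psi^{3/2})$, which is smaller than any fixed power of $1/A$, and set
\[
\Phi=e^{-JY/2}(1+\tau G).
\]
Then $\Phi\ge1-JI/2$, and $\partial_I\Phi$ is bounded. The cross term in $e^{JY/2}\cL_h\Phi$ is at most $\frac J2Y|d|\le\frac J2Y(Jd^2/4+1/J)$. Therefore
\begin{equation}\label{eq:Phi}
e^{JY/2}\cL_h\Phi\le-\frac J2(1+\tau G)
\left\{Y\Bigl[\frac{Jd^2}4+\frac{\psi z^2}{FJ}-\frac4J\Bigr]+h\Omega\right\}+\tau\cL_hG .
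\end{equation}
On $\mathcal B$ we have $\Omega\ge A^{-4}e^{-2J}\ge A^{-C}$, so the term $h\Omega$ absorbs the term $\tau A^3$ coming from \eqref{eq:G}.

The square bracket in \eqref{eq:Phi} is negative only if $|d|<4/J$ and $z^2<4F/\psi$. There $J/3\le Y\le J/2$ and $\tau G\le1$, so the bracket contributes at most $2Je^{-J^2/6}$ to $\cL_h\Phi$. Altogether,
\[
\cL_h\Phi\le-\tau A^{-24}\Phi+2Je^{-J^2/6}.
\]
Since $J\ge c\psi$, this proves (iv) with $\gamma=\tau A^{-24}$.

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

The martingale $\mathcal N_t=\mathcal U(t)-\mathcal U(0)-\int_0^t\cA\,\mathcal U\,ds$ has jumps of size at most $C_*/n$, at total rate at most $C_*n$. So $\exp(\theta n\mathcal N_t-C_*\theta^2nt)$ is a supermartingale for $|\theta|\le1$. For fixed $\xi'>0$, the oscillation of $\mathcal N$ over a unit time interval therefore exceeds $\xi'$ with exponentially small probability. By a union bound, with probability at least $1-e^{-c_*n}$ this happens in none of the unit intervals up to time $e^{c_*n}$.

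On that event, integration by parts over each unit interval bounds $\bigl|\int_0^te^{-\lambda(t-s)}d\mathcal N_s\bigr|$ by $C\xi'/\lambda$. We choose $\xi'$ so that this is at most $\xi$. Part (i) then follows from the identity
\[
\mathcal U(t)-u_0=e^{-\lambda t}(\mathcal U(0)-u_0)
+\int_0^te^{-\lambda(t-s)}\Bigl\{\bigl[\cA\,\mathcal U+\lambda(\mathcal U-u_0)\bigr]ds+d\mathcal N_s\Bigr\}.
\]

The nodes and edges form a finite-range spin system with bounded rates on a graph of bounded degree. When such a system starts from a deterministic state, the covariances of local functions at time $t$ are summable over their positions, uniformly on bounded time intervals~\cite[Sec.~I.4]{Liggett}. This gives (ii).

\end{document}
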